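# Resilient Output Containment with Maneuvering Leaders: Solvability and Limits of Accuracy Under Camouflage Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how closely a linear follower can approach the convex hull of the genuine leaders when up to $f\ge1$ of its $M$ leader reports are corrupted. The leaders share a controllable linear model with $p$ independent outputs and maneuver within known bounds. The follower uses a deterministic causal protocol, must keep its state bounded, and satisfies regulator equations that let it track any single leader. First, we prove that the ultimate error bound can be made arbitrarily small if and only if the follower is right invertible and minimum phase and $M\ge(p+1)f+1$. For every other follower, one fake leader forces a positive error, however many genuine leaders there are. Second, for a right invertible follower with one unstable zero and no imaginary zeros, the optimal bound has order $(f/M)^{r+1}$, where $r$ is the leaders' relative degree in the direction of that zero. Third, we give three conditions under which no protocol improves on the order $f/M$ attained by averaging. One of them covers state containment for all identical, controllable, underactuated agents. All upper bounds tolerate unbounded actuation attacks with bounded derivative.

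## I. Introduction

Containment control steers the followers of a multiagent system (MAS) into the convex hull of several leaders. Cui et al. [1] studied this problem for heterogeneous linear followers under denial-of-service (DoS), false-data injection (FDI), camouflage, and actuation attacks. A twin layer (TL) generates references, a cyber-physical layer (CPL) tracks them, and the containment error is uniformly ultimately bounded. Two assumptions support that design: the leaders have no inputs, and the TL is immune to FDI and camouflage. The twin layer of [2] admits attacks on links but remains immune to corrupted nodes.

Each assumption has been relaxed elsewhere. Li et al. [3] allowed leaders with bounded inputs. Nematollahi et al. [4] allowed undisclosed leader dynamics and actuator attacks for minimum phase followers. In both works the leaders are genuine. Yan and Wen [5] allowed misbehaving agents and gave sufficient graph conditions for first- and second-order followers; see [6] for a survey.

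Defenses against misbehaving agents rest on redundancy. In $\mathbb R^p$, one can always find a point in the hull of the genuine reports exactly when $M\ge(p+1)f+1$ [7], [8]. The loss of accuracy below this threshold is studied in [9].

A safe point at each instant need not form a trajectory that the follower can execute. It is therefore natural to ask whether enough redundancy can replace a trusted TL, and what ultimate bound is possible when it cannot. Write $\varphi=f/M$. Our contributions are as follows.

1. We characterize when the ultimate bound can be made arbitrarily small (Theorem 1). The rank condition that [1] imposes at the leader eigenvalues must hold on the whole closed right half-plane. When it fails, the optimal bound is positive for every $M$. It has order $\varphi$ if the leaders are sufficiently agile and have the same normal rank as the follower (Theorem 2).
2. For a right invertible follower with one unstable zero and no imaginary zeros, we construct a protocol with error $O(\varphi^{r+1})$ and prove that this order is optimal (Theorem 3).
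3. Averaging is order-optimal even at fixed leader agility in two situations. In the first, the leaders and the follower share unstable zero dynamics driven by at least two output directions (Theorem 4). In the second, the outputs obey a nondegenerate differential constraint, as position and velocity do (Theorem 5).

The proofs use the classical integral constraints imposed by unstable zeros [10], [11]. They also change the leaders one group at a time, in the spirit of chain arguments in distributed computing [12]. The limitation differs from the classical tracking limitation, because here each individual leader can be tracked exactly. It also differs from zero-dynamics attacks [13], because nothing is injected into the follower's plant.

**Notations:** $|\cdot|$ is the Euclidean norm, $D=d/dt$, and $*$ is convolution. Transposes are not conjugated. We write $a\wedge b=ab^{\mathrm T}-ba^{\mathrm T}$. Constants implied by $O(\cdot)$, $\lesssim$, $\gtrsim$, and $\asymp$ depend only on the agent models unless stated otherwise. They never depend on $M$ or $f$.

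## II. Preliminaries

### A. Zeros

Consider $\dot x=Ax+Bu$, $y=Cx$, with $x\in\mathbb R^n$, $y\in\mathbb R^p$, $B$ of full column rank, and $(A,B)$ stabilizable. The system is *right invertible and minimum phase* if

$$\operatorname{rank}\begin{bmatrix}A-\lambda I&B\\ C&0\end{bmatrix}=n+p \tag{1}$$

for all $\lambda$ with $\operatorname{Re}\lambda\ge0$.

Otherwise there is a *zero triple* $(\lambda,h,w)$, possibly complex, with $\operatorname{Re}\lambda\ge0$, $(h,w)\ne0$, $h^{\mathrm T}B=0$, and $h^{\mathrm T}A=\lambda h^{\mathrm T}+w^{\mathrm T}C$. Stabilizability gives $w\neq0$. Every trajectory then satisfies

$$D\big(e^{-\lambda t}h^{\mathrm T}x\big)=e^{-\lambda t}w^{\mathrm T}y. \tag{2}$$

### B. Lemmas

**Lemma 1 (Helly).** A finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets has one.

**Lemma 2 (from [14]).** Suppose that (1) holds on the imaginary axis. Let $\nu\ge0$ be the number of invariant zeros with positive real part, counted with multiplicity. There are matrices $T,Z,L$ such that $\eta=Tx\in\mathbb R^\nu$ satisfies

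$$\dot\eta=Z\eta+Ly \tag{3}$$

along every trajectory. The eigenvalues of $Z$ are those zeros, and $(Z,L)$ is controllable.

Conversely, a causal linear map lifts every smooth solution $(\eta,y)$ of (3) that vanishes for $t\le0$ to a trajectory $(x,u)$ with $x(0)=0$ and output $y$. The suprema of $|x|$ and $|u|$ are bounded by a constant times those of $\eta,y,\dots,y^{(n)}$. If $(\eta,y)$ has compact support, then $x\to0$.

**Proof.** The special coordinate basis of [14] splits a right invertible system into three parts:

- a subsystem $\dot x_a=A_ax_a+L_ay$, whose eigenvalues are the invariant zeros;
- a controllable subsystem with its own inputs, also driven by $x_a$ and $y$;
- integrator chains with output injection, one for each output and each with its own input.

Let $\eta$ be the unstable part of $x_a$. An uncontrollable mode of $(Z,L)$ would be an unstable uncontrollable mode of $(A,B)$.

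For the converse, integrate the stable part of $x_a$ forward and stabilize the second subsystem by feedback. Obtain the chain states and their inputs by differentiating $y$. ∎

Every bounded solution of (3) with bounded $y$ satisfies

$$\eta(t)=-\int_t^\infty e^{-Z(s-t)}Ly(s)\,ds. \tag{4}$$

## III. System Setup and Problem Statement

### A. MAS Group Model

The leaders $k=1,\dots,M$ obey

$$\dot x_k=Sx_k+Ev_k,\qquad y_k=Rx_k, \tag{5}$$

with $x_k\in\mathbb R^q$ and $y_k\in\mathbb R^p$. A trajectory of (5) is *admissible* if

$$|y_k|\le1,\qquad |x_k|\le b,\qquad |v_k|\le b.$$

The known constant $b\ge1$ measures the leaders' agility. Their future inputs are unknown.

The followers may have different models. Our results apply to each follower separately, so we fix one and omit its index:

$$\dot x=Ax+B(u+\chi),\qquad y=Cx. \tag{6}$$

It measures $x$. The matrices $B$ and $E$ have full column rank.

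**Assumption 1.** $(S,E)$ is controllable, $\operatorname{rank}R=p$, and $(A,B)$ is stabilizable.

**Assumption 2.** There are matrices $\Pi,\Gamma,\Lambda$ with

$$A\Pi+B\Gamma=\Pi S,\qquad B\Lambda=\Pi E,\qquad C\Pi=R.$$

**Remark 1.** These are the regulator equations of [1], extended to leaders with inputs. They hold automatically for identical agents. They make $(\Pi x_k,\Gamma x_k+\Lambda v_k)$ a trajectory of the follower model with output $y_k$, which we call the *twin* of leader $k$. Without attacks, tracking a fixed convex combination of twins gives asymptotic containment. □

### B. Attack Descriptions

The follower receives a real-time report $(x_k,v_k)$ for each $k$.

1) *Corrupted reports:* There is a fixed unknown set $\mathcal C$ with $|\mathcal C|\le f$, where $1\le f<M$. Reports in $\mathcal C$ are arbitrary or missing, because of camouflage, FDI, or DoS attacks. The other reports are faithful and admissible.

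2) *Actuation attacks:* As in [1], $\chi$ is unknown and may be unbounded, but $\dot\chi$ is bounded.

### C. Problem Statement

Let $H_{\mathcal C}(t)=\operatorname{conv}\{y_k(t):k\notin\mathcal C\}$. A *protocol* is any deterministic causal control law, based on the reports and on $x$, for which the closed loop is well posed. It *achieves* $\varepsilon$ if, for all initial states, leader motions, and attacks, $x$ and $u+\chi$ are bounded and

$$\limsup_{t\to\infty}\operatorname{dist}\big(y(t),H_{\mathcal C}(t)\big)\le\varepsilon .$$

**Problem.** Determine the infimum $\varepsilon^*=\varepsilon^*(M,f,b)$ of the achievable bounds.

**Remark 2.** Our lower bounds use only camouflage attacks and give the follower every report. They therefore hold on every communication graph.

The upper bounds hold when the reports are relayed along $M$ paths that meet only at the follower, since each corrupted node or link then spoils at most one report. If further DoS attacks delay delivery by at most $\theta_0$, running the protocol on reports delayed by $\theta_0$ adds $O(b\theta_0)$ to the error. □

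## IV. Main Results

We first reduce protocol design to reference generation on the TL. We then construct an attack that settles solvability, and finally determine the optimal order for three classes of followers.

### A. Double Layer Structure

A *twin rule* causally converts the reports, for as long as they are admissible, into a trajectory $\dot\zeta=A\zeta+Bu^\circ$. It has *accuracy* $\varepsilon$ if, whenever all reports stay admissible, $(\zeta,u^\circ)$ is bounded and $\limsup\operatorname{dist}(C\zeta,H_{\mathcal C})\le\varepsilon$ for every $|\mathcal C|\le f$.

**Lemma 3.** If twin rules of accuracy $\varepsilon$ exist for all pairs $(M-j,f-j)$, $0\le j\le f$, then $\varepsilon^*\le\varepsilon$. In particular, Assumptions 1 and 2 imply $\varepsilon^*\le2\varphi$.

**Proof.** When a report ceases to be admissible, set $u^\circ=0$ until the next integer time. Then discard the offending reports and restart with the appropriate rule. Only corrupted reports are discarded, so there are at most $f$ restarts.

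On the CPL, choose $K$ with $A+BK$ Hurwitz and a left inverse $B^+$ of $B$. Apply

$$u=u^\circ+K(x-\zeta)-\hat\chi,\qquad \hat\chi=(1+t)B^+x-\psi,$$
$$\dot\psi=B^+x+(1+t)(B^+Ax+u+\hat\chi).$$

The error $\tilde\chi=\chi-\hat\chi$ obeys $D\tilde\chi=-(1+t)\tilde\chi+\dot\chi$, so $\tilde\chi\to0$. After the last restart,
$$D(x-\zeta)=(A+BK)(x-\zeta)+B\tilde\chi.$$
Thus $x-\zeta\to0$, and $x$ and $u+\chi$ are bounded.

For the last claim, average all twins. The mean of all outputs is within $2f/M$ of the mean of the genuine ones, and $(f-j)/(M-j)\le\varphi$. ∎

### B. Solvability

A *script* is an $M$-tuple of admissible trajectories with $x_k(0)=0$ and $x_k(t)\to0$. The next lemma turns an asymptotic guarantee into one that holds at all times.

**Lemma 4.** Suppose a protocol achieves a bound smaller than $\varepsilon$. Fix the follower's initial state and take $\chi=0$. There is a finite admissible history, ending with all $x_k=0$, after which every script gives

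$$\operatorname{dist}\big(y(t),H_{\mathcal C}(t)\big)\le\varepsilon\quad\text{for all }t\text{ and all }|\mathcal C|\le f. \tag{7}$$

**Proof.** Otherwise, after every such history some script violates (7). Run it past the violation until all leader states are small. Then steer them admissibly to zero in unit time, using controllability.

Repeating this gives an infinite admissible history with infinitely many violations. Some set $\mathcal C$ occurs in infinitely many of them. Declaring that set corrupted changes no report and contradicts the guarantee. ∎

In all lower bounds we reset time to zero at the end of this history. The follower's state is bounded under every script. By causality, scripts that agree up to time $t$ produce the same $x(t)$. We also divide the leaders into $m=\lceil M/f\rceil\asymp1/\varphi$ groups of size at most $f$.

The basic attack lets the groups make brief excursions in turn. The follower must ignore each excursion, but afterwards the leaders are all committed to a motion that it cannot reproduce.

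**Lemma 5.** Let Assumptions 1 and 2 hold, and let $(\lambda,h,w)$ be a zero triple of the follower. Fix real polynomial vectors $X,U$ with $(sI-S)X=EU$, and put $Y=RX$. Suppose $w^{\mathrm T}Y\not\equiv0$, and set
$$d=\deg w^{\mathrm T}Y,\qquad \rho=\deg U-d,\qquad \rho'=\deg Y-d.$$
Then

$$\varepsilon^*\gtrsim\varphi\,\min\{\varphi^{\rho'},\,b\varphi^{\rho}\}.$$

**Proof.** For smooth scalar $\xi$, the pair $(X(D)\xi,U(D)\xi)$ solves (5) with output $Y(D)\xi$. Applying (2) to the twin of the trajectory with $\xi=e^{\lambda t}$ gives $w^{\mathrm T}Y(\lambda)=0$. In particular, $d\ge1$. Let $\gamma\ne0$ be the leading coefficient of $w^{\mathrm T}Y$.

*The script.* Fix a nonnegative $\beta\in C_c^\infty(0,1)$ with integral $1$. Fix a smooth cutoff $\vartheta$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $T_0\in(0,1)$ be a constant chosen below, and set $\tau=T_0/m$.

Define $\xi$ by $\xi=0$ for $t\le0$ and $\xi^{(d)}=\alpha\beta(t/\tau)$. Put $a=\alpha\tau$. Group $j=0,\dots,m-1$ follows the trajectory generated by $\vartheta(t)\xi(t-j\tau)$. Denote its output by $y^j$.

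Outside its excursion $[j\tau,(j+1)\tau]$, all signals of group $j$ are $O(a)$. During the excursion, its output is $O(\alpha\tau^{-\rho'})$. Its state and input are $O(\alpha\tau^{-\rho})$, since $\deg X<\deg U$. We therefore obtain a script with

$$\alpha\asymp\min\{\tau^{\rho'},b\tau^\rho\}.$$

*The forced response.* The constants in this step do not depend on $T_0$. On $[0,T_0]$, take $\mathcal C$ in (7) to be the group making its excursion. This gives $y=O(a+\varepsilon)$.

For $t\ge\tau$, $\xi$ is a polynomial with coefficients $O(a)$. Hence $y^j-y^0=O(aT_0)$ on $[T_0,2]$, and so $y=y^0+O(aT_0+\varepsilon)$ there. After time $2$, $|y|\le\varepsilon$.

Since $w^{\mathrm T}Y(\lambda)=0$, integration by parts gives $\int_0^2e^{-\lambda t}w^{\mathrm T}y^0dt=0$. On $[0,T_0]$ we have $w^{\mathrm T}y^0=\gamma\alpha\beta(t/\tau)+O(a)$, so that interval contributes $\gamma a+O(aT_0)$. It follows that

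$$\int_0^2e^{-\lambda t}w^{\mathrm T}y\,dt=-\gamma a+O(aT_0+\varepsilon). \tag{8}$$

*Case $\operatorname{Re}\lambda>0$.* By (2) and boundedness of $x$,
$$h^{\mathrm T}x(0)=-\int_0^\infty e^{-\lambda t}w^{\mathrm T}y\,dt$$
under every script. The zero script shows that $h^{\mathrm T}x(0)=O(\varepsilon)$. With (8), this gives $a\lesssim aT_0+\varepsilon$.

*Case $\operatorname{Re}\lambda=0$.* Repeat the script with a fixed period $P\ge2$ satisfying $e^{\lambda P}=1$. Any finite number of repetitions is a script, so (7) holds throughout. Each period adds $-\gamma a+O(aT_0+\varepsilon)$ to $e^{-\lambda t}h^{\mathrm T}x$. Boundedness again gives $a\lesssim aT_0+\varepsilon$.

Choosing $T_0$ sufficiently small yields $\varepsilon\gtrsim\alpha\tau$ with $\tau\asymp\varphi$. ∎

For $w\ne0$, let $r(w)$ be the least $r\ge1$ with $w^{\mathrm T}RS^{r-1}E\ne0$. Assumption 1 gives $r(w)\le q$.

**Theorem 1.** Under Assumptions 1 and 2, $\varepsilon^*=0$ if and only if the follower is right invertible and minimum phase and $M\ge(p+1)f+1$. If the follower has a zero triple $(\lambda,h,w)$, then for all $M>f\ge1$,

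$$\varphi^{r(w)+1}\lesssim\varepsilon^*\le2\varphi. \tag{9}$$

**Proof.** For (9), put $r=r(w)$ and choose a real vector $e$ with $w^{\mathrm T}RS^{r-1}Ee\ne0$. Take
$$X=\operatorname{adj}(sI-S)Ee,\qquad U=\det(sI-S)e.$$
Then $d=q-r$, $\rho=r$, and $\rho'\le r$. Lemmas 3 and 5 give (9).

Next suppose $M\le(p+1)f$. Then $2\le m\le p+1$. By Assumption 1, some script brings the outputs of the $m$ groups to affinely independent points at time $1$. Deleting one group at a time gives the facets of a simplex, which have no common point. Hence (7) fails for small $\varepsilon$, and $\varepsilon^*>0$.

Finally, suppose both conditions hold. Any $p+1$ sets of size at most $f$ miss a common leader. By Lemma 1, the *safe set*
$$H(t)=\bigcap_{|\mathcal C|\le f}H_{\mathcal C}(t)$$
is nonempty.

Fix $\theta>0$. Let $z_0=0$ for $t<0$, and let $z_0$ equal a point of $H(j\theta)$ on $[j\theta,(j+1)\theta)$. Set $z=\kappa*z_0$, where $\kappa\in C_c^\infty(0,\theta)$ is nonnegative with integral $1$.

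The signal $z$ is causal and smooth, and each of its derivatives is bounded. Admissible outputs have speed $O(b)$, so $\operatorname{dist}(z(t),H_{\mathcal C}(t))=O(b\theta)$ for $t\ge\theta$. Lemma 2 with $\nu=0$ lifts $z$ to a bounded follower trajectory. The same construction works for $(M-j,f-j)$. Apply Lemma 3 and let $\theta\to0$. ∎

**Remark 3.** The obstruction requires maneuvering leaders. If $E=0$, as in [1], and $M\ge(q+1)f+1$, Lemma 1 gives a safe point among the leader *states*. The flow $e^{St}$ keeps that point safe, and every follower satisfying the regulator equations can track it. □

Let $G_0(s)=R(sI-S)^{-1}E$ and $G(s)=C(sI-A)^{-1}B$. Assumption 2 gives

$$G_0(s)=G(s)\big(\Gamma(sI-S)^{-1}E+\Lambda\big). \tag{10}$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose the follower has a zero triple. Suppose also that $G_0$ and $G$ have the same normal rank, as they do for identical agents or right invertible leaders. There is an integer $\rho$, depending only on the models, such that $\varepsilon^*\asymp\varphi$ whenever $b\ge\varphi^{-\rho}$.

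**Proof.** Let $g$ be the common normal rank. Unimodular column operations turn $R\operatorname{adj}(sI-S)E$ into a matrix with $g$ nonzero columns whose leading coefficient vectors are independent [15]. Each such column is a vector $Y$ of the form used in Lemma 5. Let $V$ be the span of these leading coefficients.

It suffices to find a zero triple with $w^{\mathrm T}V\ne0$. Some column then has $\rho'=0$, and Lemmas 3 and 5 apply. If $g=p$, every zero triple has this property.

Suppose $g<p$. By (10), $G_0(\lambda)$ and $G(\lambda)$ have the same $g$-dimensional range for all but finitely many $\lambda>0$. This range cannot equal $V$ for infinitely many $\lambda$. Otherwise all columns of all $RS^jE$ would lie in $V$, contrary to Assumption 1.

Choose $\lambda>0$ at which the common range differs from $V$. Choose $w$ orthogonal to that range but not to $V$. Then $h^{\mathrm T}=-w^{\mathrm T}C(\lambda I-A)^{-1}$ completes the required triple. ∎

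### C. An Order-Optimal Protocol for One Unstable Zero

At fixed agility, a brief excursion must also be small. The next protocol exploits this fact.

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose the follower satisfies (1) on the imaginary axis and has $\nu=1$. Let $w$ be the direction of its unstable zero, and put $r=r(w)$. Then

$$\varepsilon^*\asymp\varphi^{r+1},$$

with constants that may also depend on $b$.

**Proof.** The lower bound is (9). By Lemma 3, it remains to construct a twin rule of accuracy $O(\varphi^{r+1})$. Averaging suffices when no corrupted reports remain or when $M<4pf$. Assume therefore that $M\ge4F$, where $F=pf\ge1$.

Scale (3) to read $\dot\eta=\lambda\eta+w^{\mathrm T}y$, with $\lambda>0$ and $|w|=1$. Put $\eta_k=T\Pi x_k$ and $\sigma_k=w^{\mathrm T}y_k$. Let $\bar\eta$ be the $\lceil M/2\rceil$th smallest $\eta_k$. Let $\sigma^-$ and $\sigma^+$ be the $(F+1)$th smallest and largest $\sigma_k$. These functions are bounded and Lipschitz, uniformly in $M$.

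*Step 1: Safe points.* For every $\sigma\in[\sigma^-(t),\sigma^+(t)]$, the set $H(t)$ meets the hyperplane $w^{\mathrm T}y=\sigma$. Indeed, deleting $p$ sets of size at most $f$ leaves a leader on each closed side of the hyperplane. Lemma 1, applied within the hyperplane, proves the claim.

*Step 2: An integral inequality.* We show that, for some constant $c_0$ and all $t$,

$$\bar\eta(t)+\int_t^\infty e^{-\lambda(s-t)}\sigma^-(s)\,ds\le c_0\varphi^{r+1}. \tag{11}$$

By symmetry, the same expression with $\sigma^+$ is at least $-c_0\varphi^{r+1}$.

Shift time so that $t=0$. Define

$$\mu=\frac{\lambda}{r+1},\qquad O_k=\{s\ge0:\sigma_k(s)<\sigma^-(s)\},\qquad\omega_k=\int_{O_k}e^{-\mu s}ds.$$

Each time belongs to at most $F$ of the sets $O_k$, so $\sum_k\omega_k\le F/\mu$. At least half of the leaders have $\eta_k(0)\ge\bar\eta(0)$. Consequently,

$$\mathcal I=\{k:\eta_k(0)\ge\bar\eta(0),\ \omega_k\le4F/(\mu M)\}$$

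has more than $M/4\ge F$ elements. Choose $j,k\in\mathcal I$ maximizing

$$\Delta=\int_0^\infty e^{-\lambda s}|\sigma_j-\sigma_k|\,ds.$$

Any difference $g$ of two of the functions $\sigma_l$ satisfies $|g|+|g^{(r)}|\lesssim1$. Taylor's formula and equivalence of norms on polynomials give

$$|g(s)|\lesssim\tau^{-1}\int_s^{s+1}|g|+\tau^r,\qquad0<\tau\le1.$$

Optimizing $\tau$ yields $|g(s)|\lesssim(\int_s^{s+1}|g|)^{r/(r+1)}$. Thus the diameter $\Theta(s)$ of $\{\sigma_l(s):l\in\mathcal I\}$ satisfies

$$e^{-\lambda s}\Theta(s)\lesssim\Delta^{r/(r+1)}e^{-\mu s}.$$

Outside $O_j\cup O_k$, we have $\sigma^-\le\min(\sigma_j,\sigma_k)$. At every time, some $l\in\mathcal I$ has $\sigma_l\ge\sigma^-$, so $\sigma^-\le\min(\sigma_j,\sigma_k)+\Theta$. Applying (4) to $\eta_j$ and $\eta_k$ bounds twice the left side of (11) by

$$\int_0^\infty e^{-\lambda s}(2\sigma^--\sigma_j-\sigma_k)\,ds\le-\Delta+O\big(\varphi\Delta^{r/(r+1)}\big).$$

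Maximizing over $\Delta\ge0$ proves (11).

*Step 3: The rule.* Set $\delta=2\lambda c_0\varphi^{r+1}$ and $t_i=i\theta$. The TL integrates

$$\dot\eta_0=\lambda\eta_0+w^{\mathrm T}z_0,\qquad\eta_0(0)=\bar\eta(0).$$

By Step 1, it can choose $c_i^\pm\in H(t_i)$ with $w^{\mathrm T}c_i^\pm=\sigma^\pm(t_i)$. On $[t_i,t_{i+1})$ it uses

$$z_0=\begin{cases}c_i^--\delta w,&\eta_0(t_i)>\bar\eta(t_i)\quad\text{(down step)},\\ c_i^++\delta w,&\text{otherwise}\quad\text{(up step)}.\end{cases}$$

There is a constant $c_1$ such that $\eta_0\le\bar\eta+c_1\theta$ throughout every up step, and $w^{\mathrm T}z_0\le\sigma^-+c_1\theta-\delta$ throughout every down step. For the analysis only, define

$$\hat\eta(t)=-\int_t^\infty e^{-\lambda(s-t)}\big(\sigma^-(s)+c_1\theta-\delta\big)\,ds.$$

This function is bounded. If $\theta$ is a sufficiently small multiple of $\varphi^{r+1}$, then (11) gives $\hat\eta\ge\bar\eta+c_1\theta$. Hence $\eta_0\le\hat\eta$ initially and on every up step.

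On down steps, $D(\eta_0-\hat\eta)\le\lambda(\eta_0-\hat\eta)$, so the inequality persists. Thus $\eta_0$ is bounded above. The symmetric argument bounds it below.

*Step 4: Smoothing.* Extend $\eta_0$ and $z_0$ by zero for $t<0$, and take $\kappa$ as in Theorem 1. Put

$$\eta=\kappa*\eta_0,\qquad z=\kappa*z_0+\bar\eta(0)\,\kappa\,w.$$

The last term accounts for the jump of $\eta_0$ at zero and vanishes after time $\theta$. The pair $(\eta,z)$ solves (3), and each of its derivatives is bounded. Lemma 2 lifts it causally to a bounded follower trajectory. For $t\ge\theta$,
$$\operatorname{dist}(z,H_{\mathcal C})\le\delta+O(\theta)=O(\varphi^{r+1}).\qquad∎$$

### D. Unstable Zeros in Two Directions

A second zero direction can remove the whole improvement in Theorem 3. The condition $\operatorname{rank}L\ge2$ below holds whenever two unstable zeros have nonparallel directions.

**Theorem 4.** Let Assumptions 1 and 2 hold. Suppose the leader and follower models both satisfy (1) on the imaginary axis and have the same pair $(Z,L)$ in Lemma 2, as identical agents do. If $\operatorname{rank}L\ge2$, then $\varepsilon^*\asymp\varphi$ for every $b\ge1$.

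**Proof.** For $\ell\in\mathbb R^\nu$, set $w_\ell(t)=L^{\mathrm T}e^{-Z^{\mathrm T}t}\ell$. By (3),

$$D\big(\ell^{\mathrm T}e^{-Zt}\eta\big)=w_\ell^{\mathrm T}y. \tag{12}$$

Controllability makes $\ell\mapsto w_\ell$ injective. Call $\ell\ne0$ *regular* if $w_{\ell'}\wedge w_\ell\equiv0$ implies $\ell'\in\mathbb R\ell$.

*Step 1: Almost every $\ell$ is regular.* The linear map $\Psi_\ell:\ell'\mapsto w_{\ell'}\wedge w_\ell$ takes values in a fixed finite-dimensional space and depends linearly on $\ell$. Its rank is maximal outside a proper algebraic set. Fix $\ell\ne0$ outside that set, and let $\ell'\in\ker\Psi_\ell$.

On an interval $J$ where $w_\ell\ne0$, write $w_{\ell'}=\gamma(t)w_\ell$. The kernel of $\Psi_\ell$ varies smoothly near $\ell$. Differentiating the kernel equation in any direction $e$ therefore gives a vector $e'$ with

$$w_{e'}\wedge w_\ell+w_{\ell'}\wedge w_e=0.$$

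On $J$, this says that $\gamma\,\Psi_\ell e=\Psi_\ell e'$. Thus multiplication by $\gamma$ preserves the finite-dimensional range of $\Psi_\ell$, restricted to $J$.

Since $\operatorname{rank}L\ge2$, at each $t\in J$ some function in that range is nonzero. By the Cayley–Hamilton theorem, $\gamma(t)$ is always a root of one fixed nonzero polynomial. So $\gamma$ is constant, and analyticity gives $\ell'=\gamma\ell$.

*Step 2: Steering.* If $\ell$ is regular, then for every open interval $J$,

$$\Big\{\int e^{-Zt}Ld(t)\,dt:\ d\in C_c^\infty(J),\ w_\ell^{\mathrm T}d\equiv0\Big\}=\ell^\perp. \tag{13}$$

The left side is a subspace of $\ell^\perp$. If $\ell'$ annihilates it, then $w_{\ell'}$ is parallel to $w_\ell$ wherever $w_\ell\ne0$ in $J$. Analyticity and regularity give $\ell'\in\mathbb R\ell$, proving (13).

*Step 3: A cycle with two exits.* Put $\Phi=e^{-2Z}$. By Step 1, choose $\ell_1,\ell_2$ such that

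$$\ell_1,\qquad\ell_2,\qquad\ell_3=\ell_1-\ell_2,\qquad\ell_4=\Phi^{\mathrm T}\ell_2-\ell_1$$

are regular, and $\ell_1$ is parallel to neither $\ell_2$ nor $\Phi^{\mathrm T}\ell_2$. Then choose $\xi_0,\xi_1$ with

$$\ell_1^{\mathrm T}\xi_0=\ell_1^{\mathrm T}\xi_1=\ell_2^{\mathrm T}\xi_1=\ell_2^{\mathrm T}\Phi\xi_0=1.$$

By (13), there are four outputs $d_i$, with $w_{\ell_i}^{\mathrm T}d_i\equiv0$, that move $e^{-Zt}\eta$ as follows.

| Output | Support | From | To |
|---|---|---|---|
| $d_1$ | $(0,1)$ | $\xi_0$ | $\xi_1$ |
| $d_2$ | $(1,2)$ | $\xi_1$ | $\Phi\xi_0$ |
| $d_3$ | $(1,2)$ | $\xi_1$ | $0$ |
| $d_4$ | $(0,1)$ | $\xi_0$ | $0$ |

Following $d_1$ and then $d_2$ returns $\eta$ to $\xi_0$, giving a cycle of period $2$. Shifted copies of $d_3$ and $d_4$ exit from the cycle to zero at odd and even times, respectively. By controllability, there is also $d_5\in C_c^\infty(0,1)$ moving $e^{-Zt}\eta$ from $0$ to $\xi_1$.

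*Step 4: The attack.* Group $j=0,\dots,m-1$ rests until time $2j$. It joins the cycle using $d_5(t-2j)$ and then stays on it. At any integer time, the attacker may instead send all groups on the cycle through the available exit and leave the others at rest.

Multiply all these signals by a small constant $a>0$, independent of $m$. Lemma 2 for the leader model lifts every choice of exit time to a script. These scripts agree until their exits begin.

Now let $\eta$ denote the follower's variable. Consider one period, and shift time so that it is $[0,2]$. Apart from the joining group, all outputs on $(0,1)$ are multiples of $d_1$. All outputs on $(1,2)$ are multiples of $d_2$. Equations (7) and (12) give

$$\ell_1^{\mathrm T}e^{-Z}\eta(1)=\ell_1^{\mathrm T}\eta(0)+O(\varepsilon),\qquad
\ell_2^{\mathrm T}\Phi\eta(2)=\ell_2^{\mathrm T}e^{-Z}\eta(1)+O(\varepsilon).$$

If the attacker exits at time $1$, every later leader output is orthogonal to $w_{\ell_3}$. Equations (4) and (7) then give $\ell_3^{\mathrm T}e^{-Z}\eta(1)=O(\varepsilon)$. By causality, this holds whether or not the exit is taken. The exit at time $2$ similarly gives $\ell_4^{\mathrm T}\eta(2)=O(\varepsilon)$.

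Combining the four estimates shows that $\ell_1^{\mathrm T}\eta$ changes by $O(\varepsilon)$ per period.

Return to the original time origin. The zero script gives $\eta(0)=O(\varepsilon)$. If the attacker exits at time $2m$, all leaders have the same output from then on, so (4) gives $\eta(2m)=a\xi_0+O(\varepsilon)$. Therefore $a\lesssim m\varepsilon$. The upper bound is Lemma 3. ∎

### E. Underactuated Followers

**Theorem 5.** Let Assumptions 1 and 2 hold. Suppose every follower output satisfies $g(D)^{\mathrm T}y=0$ in the sense of distributions, for a real polynomial vector $g$. Suppose the leader model has an equilibrium whose output $d$ satisfies $g'(0)^{\mathrm T}d\ne0$. Then $\varepsilon^*\asymp\varphi$ for every $b\ge1$.

In particular, this holds for state containment ($C=I$) of identical controllable agents with $\operatorname{rank}B<n$.

**Proof.** The twin of the equilibrium shows that $g(0)^{\mathrm T}d=0$. Scale the equilibrium so that it, and unit-time transfers between it and zero, are admissible.

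All leaders rest on $[0,1]$. Group $j=1,\dots,m$ moves to the equilibrium during $[j,j+1]$. All remain there until time $m+2$ and then return to zero. By (7), with the moving group deleted, $g(0)^{\mathrm T}y=O(\varepsilon)$ on $[0,m+2]$.

Write $g(s)=g(0)+sg_1(s)$. Fix $\kappa\in C_c^\infty(0,1)$ with integral $1$, and define $Q=(g_1(D)\kappa)^{\mathrm T}*y$ for $t\ge1$. The differential constraint gives

$$\dot Q=-\kappa*\big(g(0)^{\mathrm T}y\big)=O(\varepsilon)\quad\text{on }[1,m+2].$$

However, $Q(1)=O(\varepsilon)$ and $Q(m+2)=g'(0)^{\mathrm T}d+O(\varepsilon)$. Thus $1\lesssim m\varepsilon$. The upper bound is Lemma 3.

For state containment, the equilibrium states form the subspace $\{x:Ax\in\operatorname{im}B\}$, of dimension at least $\operatorname{rank}B$. If it were contained in $\operatorname{im}B$, the two would coincide. Then $\operatorname{im}B$ would be $A$-invariant, contradicting controllability.

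Hence there are an equilibrium $d$ and a vector $h$ with $h^{\mathrm T}B=0$ and $h^{\mathrm T}d\ne0$. Take $g(s)=(sI-A)^{\mathrm T}h$. ∎

## V. Examples

### A. Example 1

Consider the aerial vehicles of [1], with an input added to the leaders:

$$\ddot\pi_k=\alpha_0\pi_k+\beta_0\dot\pi_k+v_k,\qquad\ddot\pi_i=\alpha_i\pi_i+\beta_i\dot\pi_i+u_i,$$

where $\pi\in\mathbb R^3$ is position. Assumptions 1 and 2 hold for all coefficients, with $\Pi=I$ and $\Lambda=I$.

If the output is position, the followers are right invertible and have no zeros. By Theorem 1, $\varepsilon^*=0$ exactly when $M\ge4f+1$.

If the output is $(\pi,\dot\pi)$, then $Dy_1-y_4=0$, and a leader can hover with $y_1\neq0$. Theorem 5 gives $\varepsilon^*\asymp f/M$. One fake leader therefore rules out guaranteed asymptotic containment of the full state, for every swarm size.

### B. Example 2

Let all agents be minimal realizations of $(1-s)/(s+1)^{r+1}$, with $r\ge1$ and $b$ fixed. Theorem 3 gives $\varepsilon^*\asymp(f/M)^{r+1}$.

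Now give each agent two decoupled copies of this model. Applying Theorem 3 to each coordinate brings the follower within $O((f/M)^{r+1})$ of the genuine leaders' bounding box. Here $Z=I_2$ and $\operatorname{rank}L=2$, so Theorem 4 shows that the optimal distance to their convex hull has order $f/M$.

## VI. Conclusions

With maneuvering leaders and under Assumptions 1 and 2, finite redundancy permits arbitrarily accurate containment exactly for right invertible minimum phase followers. For those followers, $(p+1)f+1$ leaders are necessary and sufficient. Every other follower has a positive optimal ultimate bound, and Theorems 2–5 determine its order under their stated hypotheses.

At fixed agility, the classification of orders is incomplete. The remaining cases include imaginary zeros, several unstable zeros with one common direction, and differential constraints outside Theorem 5. They also include the setting of Theorem 4 when the leaders have additional unstable zeros. For these cases we have proved polynomial lower and upper bounds, such as (9), but not the exact order.
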